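\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[most]{tcolorbox}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Scale-free Non-collaborative Linear Protocols with a Common Clock:
Necessary and Sufficient Conditions for Homogeneous Multi-agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which linear agents $(A,B,C)$ can be synchronized on all directed graphs with a spanning tree by a single linear protocol that uses only relative outputs. The protocol may have bounded time-varying coefficients, driven by a clock common to all agents. In continuous time, such a protocol exists if and only if the agent is stabilizable, detectable and has no eigenvalue in the open right half plane. Exponential synchronization is possible if and only if, in addition, $CB\neq0$ or $A$ is Hurwitz stable, and then a periodic protocol of order at most $2n+2$ suffices for agents of order $n$. In discrete time, no condition on $CB$ arises. The neutral stability, minimum-phase and uniform rank assumptions of the time-invariant design of Liu, Saberi and Stoorvogel are thus replaced by conditions that are exact for this larger class of protocols, for any number of inputs and outputs.
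\end{abstract}

\section{Introduction}

In the synchronization problem for a multi-agent system (MAS), agent $i$ measures a weighted sum
\[
\zeta_i=\sum_{j=1}^N a_{ij}(y_i-y_j)
\]
of output differences, and the states of all agents have to approach each other. A protocol is \emph{non-collaborative} if $\zeta_i$ is its only input. It is \emph{collaborative} if neighbors also exchange protocol variables, as in \cite{li,scardovi}. A protocol tuned to one network can fail on a larger one \cite{tegling}. This motivates \emph{scale-free} protocols, which are computed from the agent model $(A,B,C)$ and work on every graph with a directed spanning tree.

With collaboration, it suffices that the agent is stabilizable, detectable and not exponentially unstable \cite{scardovi}. Without collaboration, much more has been assumed. Static protocols for several special classes of agents are given in \cite{tuna}. The work closest to ours is that of Liu, Saberi and Stoorvogel \cite{lss}. They design time-invariant linear protocols for stabilizable and detectable continuous-time agents that are neutrally stable, minimum phase and of uniform rank one. In discrete time they need stabilizability, detectability and neutral stability. For single-input single-output (SISO) agents they show that time-invariant linear protocols allow little more. The effect of knowing local bounds on the neighborhoods is studied in \cite{ssl}. A recent nonlinear adaptive non-collaborative design, aimed at agents with disturbances, allows unstable poles but still assumes minimum phase, left invertibility and relative degree one \cite{ssn}.

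We keep the protocol linear, finite-dimensional, non-collaborative and scale-free, and allow its matrices to be bounded functions of time. The agents therefore need a common clock. For this class we solve the problem completely, for multivariable agents.
\begin{enumerate}
\item In continuous time, exponential synchronization is possible if and only if the agent is stabilizable, detectable and not exponentially unstable, and either $CB\ne0$ or $A$ is Hurwitz stable. A periodic protocol with any prescribed period then suffices (Theorem~\ref{th-main}). One nonzero entry of $CB$ is enough, and the invariant zeros are arbitrary.
\item For controllable and observable agents with $CB\neq0$, this protocol reproduces, once per period and up to its own state, the fully actuated and fully measured network
\begin{equation}\label{ideal}
\dot z_i=Az_i-\kappa\sum_{j=1}^N a_{ij}(z_i-z_j),
\end{equation}
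for any chosen $\kappa>0$. This gives an explicit convergence rate (Theorem~\ref{th-rate}).
\item If exponential convergence is not required, the condition on $CB$ disappears, and every subexponential rate can be attained by an aperiodic protocol (Theorem~\ref{th-sub}).
\item In discrete time, stabilizability, detectability and the absence of exponential instability are necessary, and they suffice for exponential synchronization by a periodic protocol (Theorem~\ref{th-dt}).
\end{enumerate}

Periodic controllers are known to achieve large prescribed gain and phase margins for non-minimum-phase plants \cite{kpt,rossi,yan}. Scale-free design asks for more, since one controller must cope with all complex gains in an open half plane, including arbitrarily small and arbitrarily large ones. The large gains are responsible for the condition $CB\ne0$.

Several ingredients of our designs are borrowed. Observing and steering in separate time windows is standard in periodic control \cite{kabamba,kpt}. Reducing the problem to \eqref{ideal} by subtracting an internal model from the agent is the idea of the collaborative protocol in \cite{scardovi}. Signalling through the plant goes back to decentralized control \cite{anderson,kobayashi}. Computing with registers of unknown initial content is a device from complexity theory \cite{benor}, and vanishing gains are familiar from stochastic approximation.

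\subsection*{Notations and Background}

We write $\alpha(A)$ for the largest real part of an eigenvalue of $A$, $f_l$ for the $l$th unit vector of $\R^n$, and $\mathbf 1$ for a vector of ones.

A weighted directed graph on $N\ge2$ nodes is given by weights $a_{ij}\ge0$ with $a_{ii}=0$, where $a_{ij}>0$ means that there is an edge from $j$ to $i$. Its Laplacian $L=[\ell_{ij}]$ has $\ell_{ii}=\sum_j a_{ij}$ and $\ell_{ij}=-a_{ij}$ for $i\ne j$. The matrix $e^{-\tau L}$ is row stochastic for $\tau\ge0$. If the graph has a directed spanning tree, then $0$ is a simple eigenvalue of $L$ and the others have positive real part \cite{ren}. The smallest of these real parts is denoted by $\lambda_*$. Likewise, a row stochastic matrix with positive diagonal whose graph has a directed spanning tree has a simple eigenvalue $1$, and its other eigenvalues are in the open unit disc \cite{ren}.

A variable without an agent index stands for the family over all agents, as in $x=(x_1,\dots,x_N)$, and $|x|=\max_i\|x_i\|$. Matrices of the agent or protocol act on each member, $(Ax)_i=Ax_i$, while $L$ and its functions act across the family, $(Lx)_i=\sum_j\ell_{ij}x_j$. The two actions commute. For every graph,
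\begin{equation}\label{stoch}
|e^{-\tau L}x|\le|x|,\qquad \tau\ge0 .
\end{equation}

\section{Problem formulation}

The MAS consists of $N$ agents
\begin{equation}\label{agent}
x_i^+=Ax_i+Bu_i,\qquad y_i=Cx_i,
\end{equation}
with $x_i\in\R^n$, $u_i\in\R^m$ and $y_i\in\R^p$. Here $x_i^+$ means $\dot x_i(t)$ in continuous time and $x_i(t+1)$ in discrete time. The measurements are
\begin{equation}\label{zeta}
\zeta=Ly .
\end{equation}
In continuous time, $L$ is the Laplacian. In discrete time we use the normalization of \cite{lss}: $L$ stands for $I-D$, where $D$ is the row stochastic matrix with $d_{ij}=a_{ij}/(1+\bar d_i)$ for $i\neq j$, and $\bar d_i\ge\sum_j a_{ij}$. Its diagonal is positive. Every row stochastic matrix with positive diagonal arises in this way, from $a_{ij}=d_{ij}/d_{ii}$ for $i\ne j$ and $\bar d_i=\sum_ja_{ij}$.

\begin{definition}
$\mathbb G^N$ is the set of weighted directed graphs on $N$ nodes that have a directed spanning tree. A \emph{bounded linear protocol} is a finite-dimensional system
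\begin{equation}\label{protocol}
x_{c,i}^+=A_c(t)x_{c,i}+B_c(t)\zeta_i,\qquad
u_i=F_c(t)x_{c,i}+G_c(t)\zeta_i ,
\end{equation}
whose real matrices are the same for all agents, bounded on $t\ge0$ and, in continuous time, piecewise continuous. It is \emph{$T$-periodic} if all four matrices are.
\end{definition}

\begin{problem}[Scale-free state synchronization]\label{p1}
Given $(A,B,C)$, find a bounded linear protocol such that $x_i(t)-x_j(t)\to0$ for all $i,j$, for every $N$, every graph in $\mathbb G^N$ and all initial states of agents and protocols.
\end{problem}

\begin{problem}[Scale-free exponential state synchronization]\label{p2}
Solve Problem~\ref{p1} so that the convergence is exponential. The rate and the constant may depend on the graph and the initial states.
\end{problem}

\begin{remark}
For constant protocol matrices the two problems coincide, and this is the case treated in \cite{lss}.
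\end{remark}

Put $\bar x=(x_i-x_N)_{i<N}$. Since $L\mathbf 1=0$, the family $Lx$ depends only on $\bar x$. Moreover $\overline{Lx}=\bar L\bar x$ for a matrix $\bar L$ whose spectrum is that of $L$ with one zero removed. Hence $(\bar x,x_c)$ obeys a linear system with bounded coefficients, which we call the \emph{error system}.

\section{Necessary conditions for solvability}

Transfer functions are not available for the protocols \eqref{protocol}. We use instead that solutions depend holomorphically on the Laplacian eigenvalue. Two lemmas are needed.

\begin{lemma}\label{lem-spec}
Let $\re\lambda>0$ in continuous time, or $|1-\lambda|<1$ in discrete time. Then $\lambda$ is an eigenvalue of $L$ for some $N$ and some graph in $\mathbb G^N$. In continuous time one can also have $\lambda_*\ge\frac12\re\lambda$.
\end{lemma}

\begin{proof}
Take a directed ring of $M\geq2$ nodes with weights $a\ge0$. Add a root with an edge of weight $d>0$ to every ring node. In discrete time, $a$ and $d$ are entries of $D$, and we need $a+d<1$. The nonzero eigenvalues of $L$ are $d+a(1-e^{\ii\theta})$ with $e^{\ii M\theta}=1$. By the choice of $M$, $\theta$ can be any rational multiple of $\pi$. Since $L$ is real, we may assume $\im\lambda\le0$.

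In continuous time take a small $\theta>0$, $a=|\im\lambda|/\sin\theta$ and $d=\re\lambda-|\im\lambda|\tan(\theta/2)$. Here $\lambda_*=d$.

In discrete time we need $1-\lambda=d\cdot0+(1-a-d)\cdot1+ae^{\ii\theta}$. If $\lambda$ is not real, take $\theta$ slightly larger than $\arg(1-\lambda)\in(0,\pi)$. Then $1-\lambda$ is interior to the triangle with vertices $0,1,e^{\ii\theta}$, and its barycentric coordinates give $d$ and $a$. If $\lambda$ is real, take $\theta=\pi$, $d=\frac12\min\{\lambda,2-\lambda\}$ and $a=(\lambda-d)/2$.
\end{proof}

For $R>\sigma>0$, let $H_R$ be the half disc $\{w:|w-\sigma|<R,\ \re w<\sigma\}$. Let $I_R$ be its vertical side and $\omega_R$ its harmonic measure at the point $0$.

\begin{lemma}\label{lem-pot}
Let $\Psi_t$, $t=1,2,\dots$, be matrix functions that are holomorphic near the closure of $H_R$. Put $\varphi_t=t^{-1}\log\|\Psi_t\|$ and $\varphi=\limsup_t\varphi_t$. If $K_R\geq0$ and $\varphi_t\le K_R$ on that closure for all $t$, then
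\begin{equation}\label{pot}
\varphi(0)\le\int_{I_R}\varphi\,d\omega_R+\frac{4\sigma}{\pi R}K_R .
\end{equation}
\end{lemma}

\begin{proof}
Each $\varphi_t$ is subharmonic or identically $-\infty$, so $\varphi_t(0)\le\int\varphi_t\,d\omega_R$; see \cite[Chapters 2 and 4]{ransford}. Let $\vartheta(w)$ be the angle under which $I_R$ is seen from $w$. The harmonic function $2(\pi-\vartheta)/\pi$ equals $1$ on the arc and $0$ on $I_R$. Hence the arc has harmonic measure $\frac4\pi\arctan\frac\sigma R\le\frac{4\sigma}{\pi R}$. Bound $\varphi_t$ by $K_R$ on the arc, and apply Fatou's lemma to $K_R-\varphi_t$ on $I_R$.
\end{proof}

\begin{theorem}[Continuous-time MAS]\label{th-nec}
If Problem~\ref{p1} is solvable, then the agent is stabilizable and detectable, and $\alpha(A)\le0$. If Problem~\ref{p2} is solvable, then in addition $CB\ne0$ or $\alpha(A)<0$.
\end{theorem}

\begin{proof}
We may use complex solutions, since their real and imaginary parts are solutions. Let $\re s_0\ge0$ and $w\ne0$. If $w^*A=s_0w^*$ and $w^*B=0$, then $w^*(x_1-x_2)$ is $e^{s_0t}$ times its initial value. If $Aw=s_0w$ and $Cw=0$, then $x_1=e^{s_0t}w$, with all other states zero, is a solution. Both contradict synchronization, so the agent is stabilizable and detectable.

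For $\lambda\in\mathbb C$ consider the single system
\begin{equation}\label{modal}
\dot\phi=A\phi+BF_c\phi_c+\lambda BG_cC\phi,\qquad
\dot\phi_c=A_c\phi_c+\lambda B_cC\phi,\qquad\phi_c(0)=0,
\end{equation}
and write $\phi(t)=\Psi_t(\lambda)\phi(0)$. The function $\Psi_t$ is entire. Define $\varphi_t$ and $\varphi$ as in Lemma~\ref{lem-pot}. Since $\Psi_t(0)=e^{At}$, we have $\varphi(0)=\alpha(A)$. Gronwall's inequality gives $\varphi_t(\lambda)\le K(1+|\lambda|)$ with a constant $K$.

Let $\re\lambda>0$. By Lemma~\ref{lem-spec}, some admissible Laplacian has an eigenvector $w$ with eigenvalue $\lambda$, and $w$ is not a multiple of $\mathbf 1$. Then $x_i=w_i\phi$, $x_{c,i}=w_i\phi_c$ solves the closed loop. Therefore $\Psi_t(\lambda)\to0$ and $\varphi(\lambda)\le0$. If the protocol solves Problem~\ref{p2}, then $\varphi(\lambda)<0$.

With $R=1$, inequality \eqref{pot} gives $\alpha(A)\le12K\sigma/\pi$ for every $\sigma\in(0,1)$. Thus $\alpha(A)\le0$.

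Finally, suppose that the protocol solves Problem~\ref{p2} and $CB=0$. Put $\rho=\max\{1,|\lambda|^{1/2}\}$ and $\tilde y=\rho C\phi$. Then $\dot{\tilde y}=\rho CA\phi$, and in \eqref{modal} we can replace $\lambda C\phi$ by $(\lambda/\rho)\tilde y$. The resulting system for $(\phi,\phi_c,\tilde y)$ has coefficients bounded by a constant times $\rho$. Hence $\|\Psi_t(\lambda)\|\le K_1\rho e^{K_1\rho t}$, and
\[
\varphi_t(\lambda)\le K_2(1+|\lambda|^{1/2}),\qquad t\ge1,
\]
with constants independent of $t$ and $\lambda$. Fix $\sigma>0$. For $R\ge2\sigma$, domain monotonicity of harmonic measure gives $\omega_R\ge\omega_{2\sigma}$ on Borel subsets of $I_{2\sigma}$. As $\varphi<0$ on the line $\re\lambda=\sigma$, \eqref{pot} yields
\[
\alpha(A)\le\int_{I_{2\sigma}}\varphi\,d\omega_{2\sigma}
+\frac{4\sigma K_2}{\pi R}\bigl(1+\sqrt{R+\sigma}\bigr).
\]
The integral is negative and independent of $R$, and the last term tends to zero as $R\to\infty$. Hence $\alpha(A)<0$.
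\end{proof}

\begin{theorem}[Discrete-time MAS]\label{th-nec-dt}
If Problem~\ref{p1} is solvable, then the agent is stabilizable and detectable, and all eigenvalues of $A$ are in the closed unit disc.
\end{theorem}

\begin{proof}
Stabilizability and detectability follow as before. Define the polynomial matrices $\Psi_t(\lambda)$ by the discrete-time version of \eqref{modal}. Then $\Psi_t(0)=A^t$, and $t^{-1}\log\|\Psi_t\|$ is bounded above on compact sets, uniformly in $t$. By Lemma~\ref{lem-spec}, $\Psi_t(\lambda)\to0$ when $|1-\lambda|<1$. The map $\lambda(w)=2w/(2+w)$ is holomorphic for $|w|<2$, fixes $0$, and sends $\re w>0$ into that disc. Apply Lemma~\ref{lem-pot} to $\Psi_t(\lambda(w))$ with $R=1$ and $\sigma\le\frac12$, and let $\sigma\to0$. This gives $\limsup_t t^{-1}\log\|A^t\|\le0$.
\end{proof}

\section{Scale-free non-collaborative protocol design: Continuous-time case}

We assume only what Theorem~\ref{th-nec} shows to be necessary.

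\begin{assumption}\label{a1}
The agent is stabilizable and detectable, and $\alpha(A)\le0$.
\end{assumption}

\begin{assumption}\label{a2}
Either $CB\ne0$ or $A$ is Hurwitz stable.
\end{assumption}

\begin{remark}
Every agent covered by \cite[Theorem 3]{lss} satisfies both assumptions. Indeed, uniform rank one means that the rank of $CB$ equals the normal rank of the transfer matrix. If this rank is zero, stabilizability and detectability force $A$ to be Hurwitz stable.
\end{remark}

We first remove the hidden modes. In Kalman coordinates a stabilizable and detectable agent has the form
\[
A=\begin{pmatrix}A_1&*&*\\0&A_2&*\\0&0&A_3\end{pmatrix},\qquad
B=\begin{pmatrix}B_1\\B_2\\0\end{pmatrix},\qquad
C=\begin{pmatrix}0&C_2&C_3\end{pmatrix},
\]
where $A_1$ and $A_3$ are asymptotically stable and the \emph{minimal part} $(A_2,B_2,C_2)$ is controllable and observable. Note that $CB=C_2B_2$.

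\begin{lemma}\label{lem-red}
Consider stabilizable and detectable agents, a bounded linear protocol, and a network matrix $L(t)$ that is bounded in $t$. Let $\Gamma(0)=0$ and $0\le\Gamma(t)-\Gamma(\tau)\le t-\tau$ for $t\ge\tau$. Suppose that the error system of the minimal parts has a transition matrix with
\begin{equation}\label{trans}
\|\Phi(t,\tau)\|\le K(1+t)^ne^{-\delta(\Gamma(t)-\Gamma(\tau))},\qquad t\ge\tau\ge0,
\end{equation}
for some $K,\delta>0$. Then, for some $\delta'>0$, all solutions of the error system of the full agents are $O((1+t)^ne^{-\delta'\Gamma(t)})$. The same holds in discrete time.
\end{lemma}

\begin{proof}
The full error system is a cascade with bounded couplings. The $A_3$-block drives the error system of the minimal parts, and both drive the $A_1$-block. Choose $\delta'\in(0,\delta]$ such that the free motions of $A_1$ and $A_3$ are $O(e^{-2\delta't})$. Apply variation of constants twice, using that both
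\[
\int_0^te^{-\delta'(\Gamma(t)-\Gamma(\tau))}e^{-2\delta'\tau}d\tau
\quad\text{and}\quad
\int_0^te^{-2\delta'(t-\tau)}e^{-\delta'\Gamma(\tau)}d\tau
\]
are at most $e^{-\delta'\Gamma(t)}/\delta'$. In discrete time, geometric sums replace the integrals.
\end{proof}

For a controllable and observable agent and a time interval $[t_0,t_1]$ we define
\begin{equation}\label{gram}
W(t)=\int_{t_0}^te^{-A\tau}BB\T e^{-A\T\tau}d\tau,\qquad
Q(t)=\Bigl(\int_{t_0}^{t_1}e^{A\T\tau}C\T Ce^{A\tau}d\tau\Bigr)^{-1}e^{A\T t}C\T .
\end{equation}
Then $W(t_1)>0$ and $\int_{t_0}^{t_1}Q(t)Ce^{At}dt=I$. Below, $W$ and $Q$ always refer to the interval on which they are used.

\subsection{Periodic protocol design for $CB\neq0$}

Let $(A,B,C)$ be controllable and observable with $CB\ne0$. No assumption on the eigenvalues of $A$ is needed for the construction. Choose a column $b_0$ and a row $c_0$ with $c_0CBb_0=1$, and put $b=Bb_0$ and $c=c_0C$. Fix a period $T>0$ and a gain $\kappa>0$. Split $[0,T]$ into $5n+1$ slots of length $\Delta=T/(5n+1)$, and put $h=\Delta/(3n+3)$. Let
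\[
\det(XI-e^{3hA})=\sum_{j=0}^n\chi_jX^j,\qquad\chi_n=1 .
\]

The protocol state of each agent consists of an internal model $q\in\R^n$ and scalar registers $r^{(0)},\dots,r^{(n)},s$, so its order is $2n+2$. With $t\in[0,T]$ measured from the start of the current period, the internal model obeys
\[
\dot q=Aq+Bu-e^{At}v ,
\]
where $v$ is an internal signal. We use the variables
\[
z=x-q,\qquad \xi=e^{-At}z,\qquad\tilde q=e^{-At}q,\qquad
\eta=cq,\qquad\mu=\sum_{j=0}^n\chi_jr^{(j)} ,
\]
and write $\xi^{(l)}=f_l\T\xi$. The last three are known to the protocol, whereas $z$ and $\xi$ serve only for the analysis. We have
\begin{equation}\label{frame}
\dot\xi=v,\qquad\dot{\tilde q}=e^{-At}Bu-v .
\end{equation}
Finally, the analysis uses the matrices
\begin{equation}\label{EJ}
E=e^{-\kappa TL},\qquad J=\int_0^{\kappa T}e^{-\tau L}d\tau,\qquad
\text{for which}\quad LJ=JL=I-E .
\end{equation}

The aim is to replace $\xi$ by $E\xi=\xi-JL\xi$ in each period. Observability provides $L\xi$. The channel from $b$ to $c$ behaves like an integrator, and closing the network loop around it applies $J$.

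\medskip
\noindent\textbf{Step I: Design of four modules}

In each module, $u$, $v$ and the derivatives of the registers are zero unless specified.

\begin{tcolorbox}[breakable,colback=white]
\textbf{Shrink$(\eps)$}, for $0<\eps<1$, on an interval $[t_0,t_1]$:
\[
u=-(1-\eps)B\T e^{-A\T t}\bigl[W(t_1)-(1-\eps)W(t)\bigr]^{-1}\tilde q .
\]
\textbf{Read$_l^\pm$}, on a slot. On the first third, $\dot r^{(n)}=\mp f_l\T Q(t)\zeta$. On the second third, run Shrink$(\frac12)$. On the last third, $\dot r^{(n)}=\pm2f_l\T Q(t)\zeta$.

\medskip
\textbf{Write$_l^\pm$}, on a slot: $v=\pm f_l\,s/\Delta$.

\medskip
\textbf{Mix}, on a slot: $u=b_0(\nu-cAq)$. For $j=0,\dots,n$ in turn, run the following three phases, each for a time $h$:
\[
\begin{array}{lll}
\text{(i)}&\nu=\frac{\pi}{2h}r^{(j)},&\dot r^{(j)}=-\frac{\pi}{2h}\eta,\\[1mm]
\text{(ii)}&\nu=-\frac{\kappa T}{h}c_0\zeta,&\dot s=\frac{\kappa T}{h}\chi_j\eta,\\[1mm]
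\text{(iii)}&\nu=-\frac{\pi}{2h}r^{(j)},&\dot r^{(j)}=\frac{\pi}{2h}\eta .
\end{array}
\]
\end{tcolorbox}

The matrix inverted in Shrink is at least $\eps W(t_1)>0$. Thus every module has the form \eqref{protocol}, with bounded piecewise continuous coefficients that do not depend on the graph.

\begin{lemma}\label{lem-mod}
On every graph the modules have the following net effects.
\begin{enumerate}
\item Shrink$(\eps)$ maps $\tilde q$ to $\eps\tilde q$.
\item Read$_l^\pm$ maps $r^{(n)}$ to $r^{(n)}\pm L\xi^{(l)}$ and $\tilde q$ to $\tilde q/2$. Hence it maps $\mu$ to $\mu\pm L\xi^{(l)}$.
\item Write$_l^\pm$ maps $\xi$ to $\xi\pm f_ls$ and $\tilde q$ to $\tilde q\mp f_ls$.
\item Mix leaves $\xi$ unchanged and maps $(\mu,s)$ to $(E\mu,\,s+J\mu)$. As a linear map of $(\xi,\tilde q,r,s)$, its norm with respect to $|\cdot|$ has a bound that is independent of $N$ and $L$.
\end{enumerate}
In items 1--3, the remaining components of $(\xi,\tilde q,r,s)$ are unchanged.
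\end{lemma}

\begin{proof}
Substitution in \eqref{frame} shows that during Shrink
\[
\tilde q(t)=\bigl[W(t_1)-(1-\eps)W(t)\bigr]W(t_1)^{-1}\tilde q(t_0),
\]
which gives item 1. When $u=0$ and $v=0$, both $\xi$ and $\tilde q$ are constant and $\zeta=Ce^{At}L(\xi+\tilde q)$, so $\int Q\zeta\,dt=L(\xi+\tilde q)$. The total increment of $r^{(n)}$ in Read$_l^\pm$ is therefore
\[
\mp f_l\T L(\xi+\tilde q)\pm2f_l\T L(\xi+\tilde q/2)=\pm L\xi^{(l)} .
\]
Since $\chi_n=1$, item 2 follows. Item 3 is immediate from \eqref{frame}.

During Mix, $\xi$ is constant, and $cb=1$ gives $\dot\eta=\nu$. Phase (i) maps $(\eta,r^{(j)})$ to $(r^{(j)},-\eta)$, and phase (iii) maps $(\eta,r^{(j)})$ to $(-r^{(j)},\eta)$. Let the slot start at $t_0$, and let $\eta_j(\tau)=\eta(t_0+3jh+h+\tau)$, $0\le\tau\le h$, be the trajectory of the family $\eta$ in the $j$th phase (ii). Then $\eta_j(0)$ and $\eta_j(h)$ are the values of $r^{(j)}$ before and after Mix. Since $c_0\zeta=L\,cx$ and $cx=\eta+ce^{At}\xi$,
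\[
\frac{d\eta_j}{d\tau}=-\frac{\kappa T}{h}L\Bigl(\eta_j+ce^{A(t_0+h+\tau)}(e^{3hA})^j\xi\Bigr).
\]
Multiply by $\chi_j$ and sum over $j$. The terms containing $\xi$ cancel by the Cayley--Hamilton theorem, so
\[
\sum_{j=0}^n\chi_j\eta_j(\tau)=e^{-\kappa T\tau L/h}\mu ,
\]
where $\mu$ is the value before Mix. At $\tau=h$ this shows that the new value is $E\mu$. The increment of $s$ is $\frac{\kappa T}{h}\int_0^he^{-\kappa T\tau L/h}\mu\,d\tau=J\mu$.

It remains to prove the uniform bound. Phases (i) and (iii) do not involve $L$. In phase (ii),
\[
\frac{d}{dt}(cx)=-\frac{\kappa T}{h}L(cx)+cAe^{At}\xi .
\]
By \eqref{stoch} and variation of constants, $|cx|$ stays below its value at the start of the phase plus a constant times $|\xi|$, with a constant independent of $N$ and $L$. This bounds $\eta=cx-ce^{At}\xi$, and hence $s$. The rest of the internal model, $w=q-b\eta$, satisfies
\[
\dot w=(I-bc)A(w+b\eta),
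\]
in which $L$ does not appear. So $q$ is uniformly bounded on the phase as well. Composing the $3n+3$ phases proves item 4.
\end{proof}

\noindent\textbf{Step II: Design of the periodic protocol}

\begin{tcolorbox}[breakable,colback=white]
In each period, run for $l=1,\dots,n$ the round of five slots
\begin{equation}\label{round}
\text{Read}_l^+,\quad\text{Write}_l^+,\quad\text{Mix},\quad\text{Write}_l^-,\quad\text{Read}_l^- .
\end{equation}
In the last slot, run Shrink$(\eps)$ together with
\[
\dot r^{(j)}=\frac{\log\eps}{\Delta}\,r^{(j)}\quad(j=0,\dots,n),\qquad
\dot s=\frac{\log\eps}{\Delta}\,s .
\]
\end{tcolorbox}

\begin{theorem}\label{th-rate}
Let $(A,B,C)$ be controllable and observable with $CB\ne0$, and let $T,\kappa,\beta>0$. There is an $\eps^*\in(0,1)$, determined by these data alone, such that for $0<\eps\le\eps^*$ the above protocol has the following properties for every $N$ and every graph in $\mathbb G^N$.
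\begin{enumerate}
\item If $x_c(0)=0$, then at the times $0,T,2T,\dots$ the family $x-q$ equals the solution of \eqref{ideal} that starts at $x(0)$.
\item For all initial states, $x_i-x_j$ and $x_{c,i}$ are $O(e^{-\delta t})$ for every
\[
\delta<\min\{\beta,\ \kappa\lambda_*-\alpha(A)\}.
\]
The implied constant may depend on the graph.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\xi^{(l)},\mu,s$ be the values at the start of round $l$, and put $\mu'=\mu+L\xi^{(l)}$. By Lemma~\ref{lem-mod} these three variables evolve as follows:
\[
\begin{array}{l|lll}
\text{after Read}_l^+&\xi^{(l)}&\mu'&s\\
\text{after Write}_l^+&\xi^{(l)}+s&\mu'&s\\
\text{after Mix}&\xi^{(l)}+s&E\mu'&s+J\mu'\\
\text{after Write}_l^-&\xi^{(l)}-J\mu'&E\mu'&s+J\mu'\\
\text{after Read}_l^-&\xi^{(l)}-J\mu'\quad&E\mu'-L(\xi^{(l)}-J\mu')\quad&s+J\mu' .
\end{array}
\]
By \eqref{EJ},
\[
\xi^{(l)}-J\mu'=E\xi^{(l)}-J\mu,\qquad
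E\mu'-L(\xi^{(l)}-J\mu')=\mu'-L\xi^{(l)}=\mu .
\]
Thus round $l$ restores $\mu$ and changes only the $l$th coordinate of $\xi$. The last slot multiplies $(\tilde q,r,s)$ by $\eps$ and leaves $\xi$ unchanged. Writing $[k]$ for the value at time $kT$, we obtain
\begin{align}
\mu[k+1]&=\eps\mu[k],\label{rec1}\\
z[k+1]&=e^{AT}\bigl(Ez[k]-(f_1+\dots+f_n)J\mu[k]\bigr).\label{rec2}
\end{align}
If $x_c(0)=0$, then $z[k]=e^{AkT}e^{-\kappa kTL}x(0)$. This is item 1.

Let $g$ be the protocol state with $r^{(n)}$ replaced by $r^{(n)}-\mu$. It lies in the subspace of protocol states on which $\mu$ vanishes, and $(\mu,\bar z,g)$ are linear coordinates for the error system. Hence
\begin{equation}\label{rec3}
g[k+1]=\Theta_0g[k]+\Theta_1\bar z[k]+\Theta_2\mu[k]
\end{equation}
for some linear maps $\Theta_0,\Theta_1,\Theta_2$ that depend on $L$.

To estimate $\Theta_0$, start a period with $z=0$ and $\mu=0$. The table shows that $\xi=0$ at the start of every Read module, so the net effect of each Read is only to halve $\tilde q$. The Write and Mix modules are bounded uniformly in $N$ and $L$ by Lemma~\ref{lem-mod}. None of these modules depends on $\eps$. The last slot contributes the factor $\eps$, and $q(T)=e^{AT}\tilde q(T)$. Therefore
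\[
|\Theta_0g|\le\eps K_0|g|
\]
with $K_0\ge1$ independent of $\eps$, $N$ and $L$. Set $\eps^*=e^{-\beta T}/K_0$.

By \eqref{rec1}--\eqref{rec3}, the period map of the error system is block triangular. Its diagonal blocks are $\eps I$, $e^{-\kappa T\bar L}\otimes e^{AT}$ and $\Theta_0$. The first and last have norm at most $e^{-\beta T}$, and the second has spectral radius $e^{(\alpha(A)-\kappa\lambda_*)T}$. For a fixed graph the motion within a period is bounded by a constant times its initial value. This proves item 2.
\end{proof}

We can now state the main result.

\begin{theorem}\label{th-main}
For a continuous-time MAS, Problem~\ref{p2} is solvable if and only if Assumptions~\ref{a1} and~\ref{a2} hold. In that case, for every $T>0$, it is solved by a $T$-periodic protocol of order at most $2n+2$ whose states tend to zero exponentially.

The same protocol achieves exponential synchronization if the graph changes at the times $kT$, provided that all nonzero weights lie in some compact subset of $(0,\infty)$ and that, for some $M$, the union of the graphs over any $M$ consecutive periods has a directed spanning tree.
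\end{theorem}

\begin{proof}
Necessity is Theorem~\ref{th-nec}. If $A$ is Hurwitz stable, take $u=0$. Otherwise apply the design of Theorem~\ref{th-rate} to the minimal part, with any $\kappa,\beta>0$. By Lemma~\ref{lem-red} with $\Gamma(t)=t$, it suffices to show that the error system is uniformly exponentially stable for controllable and observable agents. For a fixed graph this follows from Theorem~\ref{th-rate} and periodicity, because $\kappa\lambda_*-\alpha(A)>0$.

Now let $L_k$ be the Laplacian in period $k$. Equations \eqref{rec1}--\eqref{rec3} hold with $L=L_k$. Their coefficients are bounded in $k$, and $\Theta_0$ has norm at most $e^{-\beta T}$ in every period. It remains to consider the diagonal block of \eqref{rec2}, for which we recall the standard argument (cf.\ \cite{ren}).

Let $\bar a$ bound the weights. Since $N\bar aI-L_k$ is entrywise nonnegative, the exponential series shows that the diagonal entries of $e^{-\kappa TL_k}$, and its entries on the edges of the $k$th graph, have a positive lower bound independent of $k$. Among $N^2$ consecutive groups of $M$ periods, some node is a root of the union graph in at least $N$ groups. In each of those groups, the set of nodes it has influenced grows, unless it already contains all nodes. Thus the product of these $MN^2$ stochastic matrices has a column bounded below by a fixed positive number. It therefore contracts $\max_{i,j}\|z_i-z_j\|$ by a fixed factor less than one. The powers of $e^{AT}$ commute with this product and grow at most polynomially. All three diagonal blocks are thus uniformly exponentially stable, and so is the triangular system.
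\end{proof}

Exponentially unstable agents can be treated as soon as a lower bound on $\lambda_*$ is known. No upper bound on the Laplacian is required.

\begin{corollary}
Let $\sigma_0>0$ and let $A$ be arbitrary. In continuous time, one bounded linear protocol can synchronize the agents exponentially on all graphs with a directed spanning tree and $\lambda_*\ge\sigma_0$ if and only if the agent is stabilizable and detectable and Assumption~\ref{a2} holds. The protocol can then be chosen periodic.
\end{corollary}

\begin{proof}
For sufficiency when $A$ is not Hurwitz stable, use Theorem~\ref{th-rate} with $\kappa\sigma_0>\alpha(A)$, and Lemma~\ref{lem-red}. For necessity, the first paragraph of the proof of Theorem~\ref{th-nec} applies to any graph. Its last paragraph uses only that $\varphi<0$ on one line $\re\lambda=\sigma$. By Lemma~\ref{lem-spec}, this holds for $\sigma=2\sigma_0$.
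\end{proof}

\begin{remark}
On a fixed graph, small constant offsets between the clocks are harmless. If each agent runs a time-shifted copy of the periodic protocol, then $(\bar x,x_c)$ still obeys a $T$-periodic linear system. Its period map depends continuously on the shifts, because translation is continuous in $L^1$. Exponential stability therefore persists. The tolerance obtained in this way depends on the graph.
\end{remark}

\subsection{Aperiodic protocol design for arbitrary $CB$}

Let $(A,B,C)$ be controllable and observable, and let $\gamma_k\in(0,1]$ be nonincreasing with limit zero. Each agent has a protocol state $w\in\R^n$.

\begin{tcolorbox}[breakable,colback=white]
On the interval $[k,k+1]$, with $t$ measured from $k$,
\begin{equation}\label{aper}
\begin{array}{lll}
\dot w=Aw+e^{At}Q(t)\zeta,&u=0,&0\le t<\frac13,\\[1mm]
\dot w=Aw-(3\log2)w,&u=0,&\frac13\le t<\frac23,\\[1mm]
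\dot w=Aw,&u=-\gamma_kB\T e^{-A\T t}W(1)^{-1}e^{-At}w,&\frac23\le t<1 .
\end{array}
\end{equation}
Here $Q$ refers to $[0,\frac13]$ and $W$ to $[\frac23,1]$.
\end{tcolorbox}

\begin{theorem}\label{th-sub}
For a continuous-time MAS, Problem~\ref{p1} is solvable if and only if Assumption~\ref{a1} holds. In that case, let $\psi\ge0$ be any nondecreasing function with $\psi(t)/t\to0$. There is a bounded linear protocol of order at most $n$ such that $x_i-x_j$ and $x_{c,i}$ are $o(e^{-\psi(t)})$, for every $N$, every graph in $\mathbb G^N$ and all initial states.
\end{theorem}

\begin{proof}
Necessity is Theorem~\ref{th-nec}, and the Hurwitz stable case is trivial. Otherwise apply \eqref{aper} to the minimal part, which we again denote by $(A,B,C)$. By \eqref{gram}, the values at integer times satisfy
\[
w[k+1]=\tfrac12e^A(w[k]+Lx[k]),\qquad x[k+1]=e^Ax[k]-\gamma_kw[k+1].
\]
With $d=w-Lx$ this becomes
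\begin{align*}
x[k+1]&=e^A\bigl((I-\gamma_kL)x[k]-\tfrac12\gamma_kd[k]\bigr),\\
d[k+1]&=e^A\bigl(\tfrac12(I+\gamma_kL)d[k]+\gamma_kL^2x[k]\bigr).
\end{align*}
The factor $e^A$ commutes with the other coefficients, and $\|e^{Ak}\|=O((1+k)^n)$. We therefore first study the recursion with $e^A$ omitted.

Fix the graph. Since $-\bar L$ is Hurwitz stable, a quadratic Lyapunov function gives a norm $\|\cdot\|_*$ and a $\delta>0$ such that $\|(I-\gamma\bar L)\bar x\|_*\le(1-2\delta\gamma)\|\bar x\|_*$ for small $\gamma>0$. Hence, for some $K>0$ and all large $k$,
\begin{align*}
\|\bar x[k+1]\|_*&\le(1-2\delta\gamma_k)\|\bar x[k]\|_*+K\gamma_k|d[k]|,\\
|d[k+1]|&\le(\tfrac12+K\gamma_k)|d[k]|+K\gamma_k\|\bar x[k]\|_* .
\end{align*}
For $V=\|\bar x\|_*+\frac\delta K|d|$ and all large $k$ we get
\[
V[k+1]\le(1-\delta\gamma_k)\|\bar x[k]\|_*
+\Bigl(\frac12+K\gamma_k+\frac{K^2\gamma_k}{\delta}\Bigr)\frac\delta K|d[k]|
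\le(1-\delta\gamma_k)V[k].
\]
The finitely many earlier steps and the motion between integer times contribute a constant factor. Restoring $e^A$, we obtain \eqref{trans} with $\Gamma(t)=\int_0^t\gamma_{\lfloor\tau\rfloor}d\tau$. By Lemma~\ref{lem-red}, the errors of the full agents are $O((1+t)^ne^{-\delta'\Gamma(t)})$, where $\delta'>0$ depends on the graph.

Now choose
\[
\gamma_k=\min\Bigl\{1,\ \sup_{j\ge k}\Bigl(\frac{\psi(j+1)+\log(j+2)}{j+1}\Bigr)^{1/2}\Bigr\}.
\]
This sequence is positive and nonincreasing, tends to zero, and does not depend on the graph. For large $k$ and $t\in[k,k+1)$,
\[
\Gamma(t)\ge k\gamma_k,\qquad\psi(t)+\log(1+t)\le(k+1)\gamma_k^2=o(\Gamma(t)).
\]
Thus $(1+t)^ne^{-\delta'\Gamma(t)}=o(e^{-\psi(t)})$ for every $\delta'>0$.
\end{proof}

\section{Scale-free non-collaborative protocol design: Discrete-time case}

\begin{assumption}\label{a3}
The agent is stabilizable and detectable, and all eigenvalues of $A$ are in the closed unit disc.
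\end{assumption}

In contrast to \cite[Theorem 5]{lss}, Jordan blocks on the unit circle are allowed. The design is much simpler than in continuous time, because the network is normalized and a register can be erased in one step. Classical lifting \cite{kpt} is enough.

For a controllable and observable agent, choose matrices $Q_t$ and $U_t$ with
\[
\sum_{t=0}^{n-1}Q_tCA^t=I,\qquad\sum_{t=n}^{2n-1}A^{2n-1-t}BU_t=A^{2n}.
\]

\begin{tcolorbox}[breakable,colback=white]
With $t$ measured from the start of each period of length $2n$,
\begin{equation}\label{dt}
\begin{array}{lll}
w(t+1)=Q_0\zeta(t),&u(t)=0,&t=0,\\
w(t+1)=w(t)+Q_t\zeta(t),\quad&u(t)=0,&0<t<n,\\
w(t+1)=w(t),&u(t)=-U_tw(t),\quad&n\le t<2n .
\end{array}
\end{equation}
\end{tcolorbox}

\begin{theorem}\label{th-dt}
For a discrete-time MAS, each of Problems~\ref{p1} and~\ref{p2} is solvable if and only if Assumption~\ref{a3} holds. In that case both are solved by a periodic protocol of order at most $n$ and period at most $2n$.
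\end{theorem}

\begin{proof}
Necessity is Theorem~\ref{th-nec-dt}. If $A$ is Schur stable, take $u=0$. Otherwise apply \eqref{dt} to the minimal part, again denoted by $(A,B,C)$ and of order $n$. Then $w(n)=Lx(0)$, and so
\[
x(2n)=A^{2n}(I-L)x(0)=A^{2n}Dx(0),\qquad w(2n)=Lx(0).
\]
The period map of the error system is block triangular, with diagonal blocks $(I-\bar L)\otimes A^{2n}$ and $0$. Since $I-\bar L$ is Schur stable and $A$ has spectral radius at most one, this map is Schur stable. Lemma~\ref{lem-red} with $\Gamma(t)=t$ completes the proof.
\end{proof}

\section{Examples}

Both examples are in continuous time, with
\[
A=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad B=\begin{pmatrix}0\\1\end{pmatrix}.
\]
The stated rates follow from the theorems; no simulation is involved.

\textbf{Case I:} $C=\begin{pmatrix}-1&1\end{pmatrix}$. The transfer function $(s-1)/s^2$ is neither neutrally stable nor weakly minimum phase. By \cite[Theorem 1]{lss}, each of these facts rules out a scale-free time-invariant linear protocol. However, $CB=1$. Our periodic protocol has order $6$ and $11$ slots, and $\mu=r^{(0)}-2r^{(1)}+r^{(2)}$. On a directed path of any length with unit weights, it attains every decay rate below $\min\{\beta,\kappa\}$. On the directed ring of $60$ agents used in \cite{lss}, the same protocol attains every rate below $\min\{\beta,\kappa(1-\cos\frac{\pi}{30})\}$.

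\textbf{Case II:} $C=\begin{pmatrix}1&0\end{pmatrix}$. These are double integrators that measure only relative positions, and $CB=0$. By Theorem~\ref{th-nec}, every bounded linear protocol fails to synchronize them exponentially on some graph with a directed spanning tree. By Theorem~\ref{th-sub}, a single protocol of order $2$ nevertheless gives errors $o(\exp(-t/\log(t+e)))$ on all such graphs.

\section{Conclusion}

We have found necessary and sufficient conditions for scale-free state synchronization by bounded linear non-collaborative protocols with a common clock. Asymptotic synchronization needs exactly the assumptions made for the collaborative protocol of \cite{scardovi}. For exponential synchronization of continuous-time agents that are not already stable, the only further condition is $CB\ne0$, and a periodic protocol suffices. These results do not characterize the smaller class of time-invariant protocols, and they do not bound transients uniformly over all graphs.

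\end{document}
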